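\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\top}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Identification and Optimal Estimation of the Factors\\ in Locally Stationary Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the loadings of a factor model vary with time, current methods either recover only their span or fix the factors by a normalization imposed at every date. This paper identifies and estimates the factors themselves, up to one constant matrix, while leaving their variances and dynamics free to evolve. Suppose there are at least two factors and the span is H\"older continuous with exponent $\beta\le1$. We show that exactly one rule for linking the loadings across dates satisfies five natural requirements if $\beta>1/2$, and that none does if $\beta\le1/2$. We then find the minimax rate for estimating the resulting factors, for strong and weak factors and dependent noise, and attain it with a closed-form estimator. For $p$ series, $n$ dates, strong factors and a Lipschitz span, the rate is $p^{-1/2}+(pn^2)^{-1/5}+n^{-1}\log n$. In that case the estimated factors can be treated as observed in regressions and in tests of factor stationarity when $\sqrt n/p\to0$. This is the classical condition for static loadings, and for the testing problem its order is sharp.
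\end{abstract}

\section{Introduction}
Large panels are now followed for so long that neither their common factors nor the responses of the series to those factors can be assumed stable. A standard model for such data is
\begin{equation}\label{fm}
x_i=A(i/n)f_i+e_i,\qquad 1\le i\le n,
\end{equation}
where $x_i\in\R^p$ is observed, $A(t)$ is a $p\times d$ loading matrix, and the factors $f_i$ and the noise $e_i$ may be nonstationary. For any invertible matrix function $G$, the data are unchanged if $A(t)$ is replaced by $A(t)G(t)^{-1}$ and $f_i$ by $G(i/n)f_i$. With static loadings $G$ is constant and does little harm. Here it can create or erase a change in factor volatility, alter the factor dynamics, and make the coefficients of a stable regression drift. Whether the factors have changed is not yet a well-posed question.

The literature deals with this in three ways. The first is to assume that the loadings move so little that ordinary principal components remain consistent \cite{bates}. The second is to accept a rotation that varies with time or state \cite{suwang,pelger}, or to estimate only the span of $A(t)$. Wu and Zhou \cite{wuzhou}, building on \cite{lam}, estimate the span and test whether it is static when both factors and noise are locally stationary. They leave open the identification of the loadings (their Section 3) and a test for constancy of the factor autocovariances (their Remark 4.1). The third way is to impose a static normalization at each date \cite{motta,cheung,liu}. Such normalizations either freeze the covariance matrix of the factors or single out series whose loadings are taken as known. Closest to the present work, Koo, Wong and Zhong \cite{koo} treat a structural break. They attribute the part of the break inside the old span to the factors and the orthogonal part to the loadings.

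We address both questions of \cite{wuzhou} for loadings that drift continuously and by a non-vanishing total amount. There are three contributions.
\begin{description}
\item (a) \emph{Identification.} We list five requirements for a rule that links loadings across dates. If the span is $\beta$-H\"older with $\beta>1/2$, parallel transport is the only rule that meets them. If $\beta\le1/2$, no rule does (Theorem \ref{thm:id}). In a random-loading model the rule also recovers the structural factors (Proposition \ref{prop:rc}).
\item (b) \emph{Optimal estimation.} Let $\lambda$ be the factor strength, with $\lambda\asymp p$ for strong factors, and let $\ell$ be a memory length, typically of order $\log n$. For $1/2<\beta\le1$, the minimax rate for estimating the whole factor series up to one constant matrix is $\lambda^{-1/2}+\psi_n$ (Theorem \ref{thm:minimax}), where
\begin{equation}\label{psi}
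\psi_n=\Big(\frac{p}{\lambda^2n^2}\Big)^{\frac{2\beta-1}{4\beta+1}}+\lambda^{-\frac{2\beta-1}{\beta}}+\Big(\frac{\ell}{n}\Big)^{2\beta-1}.
\end{equation}
The term $\lambda^{-1/2}$ is the error with known loadings, and $\psi_n$ is the cost of the drift. We need neither distinct eigenvalues nor smoothness in time of the moments of the factors or the noise.
\item (c) \emph{Inference.} Sample moments of the estimated factors match those of the true factors to order $\psi_n$. If $\sqrt n\,\psi_n\to0$, stationarity of the factors can be tested as if they were observed (Theorems \ref{thm:mom} and \ref{thm:test}). We also prove a converse.
\end{description}

The main difficulty is that the identification is not local in time. The factor at date $t$ depends on the whole path of spans up to $t$, so local errors accumulate. We link very short blocks by cross-sectional instrumental regressions, which makes each link accurate to second order. For strong factors with $p\asymp n$ and $\beta=1$, the total linking error is $n^{-3/5}$, far below the usual rate $n^{-1/3}$ for estimating a Lipschitz curve.

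Several ingredients are classical. Transport along a path of projections is due to Kato \cite{kato}, and its dependence on the path is the holonomy of \cite{wz}. The role of the exponent $1/2$, and the use of many small loops, are familiar from \cite{young,lyons}. Our requirements are modelled on the axiomatic treatment of chain-linked price indices \cite{richter}, and aligning consecutive eigenbases by Procrustes rotations is common practice. Sample splitting and the first exponent in \eqref{psi} parallel the theory of quadratic functionals \cite{br,ingster}. To our knowledge, the characterization of the rule for factor models, the estimator, and the rates are new.

Section \ref{sec:not} fixes notation and Section \ref{sec:id} treats identification. The estimator and the test are described in Sections \ref{sec:est} and \ref{sec:test}. Section \ref{sec:ass} lists the assumptions, Sections \ref{sec:res} and \ref{sec:inf} state the statistical results, and Section \ref{sec:tune} discusses tuning. All proofs are in Section \ref{sec:proofs}.

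\section{Notation}\label{sec:not}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|X\|_{\mathcal L^q}=(\E\|X\|^q)^{1/q}$. For a sequence $z=(z_1,\dots,z_n)$ put $\|z\|_n^2=n^{-1}\sum_i|z_i|^2$ and $Hz=(Hz_i)_i$. A dot denotes a time derivative. The number of factors $d$ is fixed and known, and $2\le d<p$. The quantities $p,\lambda,\ell$ may depend on $n$. The constants $c,C>0$ depend only on $d$, $\beta$ and the constant $M$ of Section \ref{sec:ass}. We write $a_n\lesssim a_n'$ if $a_n=O(a_n')$, and $a_n\asymp a_n'$ if the reverse also holds. The symbols $O_p$ and $o_p$ are uniform over the models that satisfy the stated assumptions.

\section{Identification of the Factor Loadings}\label{sec:id}
Let $P(t)$ be the orthogonal projection onto the span of $A(t)$, and fix $\beta\in(0,1]$. A \emph{span path} is a $\beta$-H\"older map $P$ from a compact interval $[a,b]$ to the rank-$d$ orthogonal projections of $\R^p$.

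To identify the loadings up to a constant matrix, one must say which loading matrix at date $b$ continues a given one at date $a$. Since the factors are to be unrestricted, we let the answer depend on the spans only. A \emph{linking rule} assigns to every span path a linear map from the range of $P(a)$ to the range of $P(b)$, written as a matrix $\tau(P)=P(b)\tau(P)P(a)$. We require the following.
\begin{description}
\item (R1) \emph{Static spans have static loadings.} If $P$ is constant, then $\tau(P)=P(a)$.
\item (R2) \emph{Chaining.} $\tau(P)=\tau(P|_{[s,b]})\,\tau(P|_{[a,s]})$ for $a<s<b$.
\item (R3) \emph{Time reversal.} If $\bar P(t)=P(a+b-t)$, then $\tau(\bar P)\tau(P)=P(a)$.
\item (R4) \emph{No preferred directions.} $\tau(QPQ\T)=Q\tau(P)Q\T$ for every orthogonal matrix $Q$.
\item (R5) \emph{Stability.} If $P_k\to P$ uniformly on $[a,b]$ with bounded H\"older constants, then $\tau(P_k)\to\tau(P)$.
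\end{description}
Condition (R4) is the invariance that principal components have. Condition (R5) reflects the fact that noisy data cannot separate paths that are uniformly very close.

\begin{theorem}\label{thm:id}
(i) If $\beta>1/2$, exactly one linking rule satisfies (R1)--(R5). It is
\begin{equation}\label{tau}
\tau(P)=\lim P(t_r)P(t_{r-1})\cdots P(t_0),
\end{equation}
where the mesh of $a=t_0<\dots<t_r=b$ tends to zero. Suppose $P$ has H\"older constant $L$ on $[0,1]$ and the columns of $V(0)$ are an orthonormal basis of the range of $P(0)$. Then $V(t)=\tau(P|_{[0,t]})V(0)$ satisfies
\begin{equation}\label{hor}
V(t)V(t)\T=P(t),\qquad \|V(s)\T V(t)-I_d\|\le CL^2|t-s|^{2\beta}.
\end{equation}
(ii) If $\beta\le1/2$, no linking rule satisfies (R1)--(R5).
\end{theorem}

By \eqref{hor}, $V\T V=I_d$ and $\|V(t)-V(s)\|\le CL|t-s|^\beta$. For $\beta=1$ it gives $V\T\dot V=0$ almost everywhere. Thus changes in the loadings are cross-sectionally orthogonal to the current loadings, which is the infinitesimal form of the decomposition in \cite{koo}.

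Let $\lambda$ be the order of the eigenvalues of $A(t)\T A(t)$. We call $z_i=\lambda^{-1/2}V(i/n)\T A(i/n)f_i$ the \emph{linked factors}. They are determined by the spans and the common component up to one constant matrix. After dividing the data by $\sqrt\lambda$, model \eqref{fm} becomes
\begin{equation}\label{model}
x_i=V(i/n)z_i+\lambda^{-1/2}e_i.
\end{equation}
This division only rescales our factor estimates by a constant, so it need not be carried out in practice.

The linked factors coincide asymptotically with the structural ones when the series drift independently of each other and reversibly in time.

\begin{proposition}\label{prop:rc}
Let the rows of $A(\cdot)$ be independent copies of a continuously differentiable process $a(\cdot)\T$, with $|a|+|\dot a|$ bounded by a constant. Suppose $\E a(s)a(t)\T$ depends only on $|t-s|$ and is nonsingular for $s=t$. Take $\lambda=p\to\infty$. Then $z_i=G(i/n)f_i$, where $\|G(0)\|+\|G(0)^{-1}\|=O_p(1)$ and $\sup_t\|G(t)-G(0)\|=O_p(p^{-1/2})$.
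\end{proposition}

\begin{remark}
Like a chain-linked index, $V(t)$ depends on the path. A span can return to its starting point with its basis rotated, and Theorem \ref{thm:id} shows that (R1)--(R5) force this. Like principal components, $V(t)$ also depends on the relative units of the series.
\end{remark}

\section{Model Estimation}\label{sec:est}
The idea is to solve a sample version of $V\T dV=0$. A least squares regression of one local loading estimate on the next is attenuated by their errors, and the attenuation compounds along the chain. We therefore use a further, nearly independent, local estimate as an instrument.

Fix a lag $\kappa\in\{0,1\}$, an integer $J\ge4$ and a multiple $K$ of $J$, and put $m=\lfloor n/(6K)\rfloor$. Divide $(0,1]$ into the $K$ \emph{cells} $((k-1)/K,k/K]$, and group consecutive cells into $J$ equal \emph{windows}. Date $i$ belongs to the cell containing $i/n$. Cut the first $6m$ dates of cell $k$ into six runs of length $m$, and call the second, fourth and sixth runs $I_k^0,I_k^1,I_k^2$. Set
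\[
S_k^a=\frac1m\sum_{i\in I_k^a}x_ix_{i-\kappa}\T,\qquad a=0,1,2.
\]

\noindent{\bf Algorithm for chain-linked factors.}
\begin{description}
\item (1) For each window $j$ fix a window $j^*$ with $|j-j^*|=2$. For every cell $k$ in window $j$, let the \emph{pilot} $U_k\in\R^{p\times d}$ hold the $d$ leading left singular vectors of the sum of $S^0_{k'}$ over the cells $k'$ of window $j^*$.
\item (2) Put $Y_k=S_k^1U_k$ and $W_k=S_k^2U_k$.
\item (3) Start from $\hat A_1=Y_1(U_1\T Y_1)^{-1}$ and compute
\begin{equation}\label{link}
\hat A_{k+1}=Y_{k+1}(W_k\T Y_{k+1})^{-1}W_k\T\hat A_k,\qquad 1\le k<K.
\end{equation}
\item (4) For every date $i$ in cell $k$, put $\hat z_i=(U_k\T\hat A_k)^{-1}U_k\T x_i$.
\end{description}
Step (3) solves $W_k\T(\hat A_{k+1}-\hat A_k)=0$ within the span of $Y_{k+1}$. If an inverse does not exist, set $\hat z=0$.

The links also turn a span estimator into a loading estimator. Let $\tilde P(t)$ be any projection that estimates $P(t)$, for instance the sieve estimator of \cite{wuzhou}. For $t$ in cell $k$ put $\hat A(t)=\tilde P(t)\hat A_k$.

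\section{Test for Stationary Factors}\label{sec:test}
Fix a lag $h\ge0$ and consider the hypothesis that $\E z_{i+h}z_i\T$ does not depend on $i$. The loadings may move under both the null and the alternative. With $\hat\Gamma_h=(n-h)^{-1}\sum_{i\le n-h}z_{i+h}z_i\T$, the CUSUM statistic for observed factors is
\[
T_h(z)=\max_{j\le n-h}\frac1{\sqrt n}\Big\|\hat\Gamma_0^{-1/2}\sum_{i\le j}(z_{i+h}z_i\T-\hat\Gamma_h)\,\hat\Gamma_0^{-1/2}\Big\|_F .
\]
It satisfies $T_h(Hz)=T_h(z)$ for every constant invertible $H$. We propose $T_h(\hat z)$.

\section{Technical Assumptions}\label{sec:ass}
Let $M$ be a constant and $\ell=\ell_n$ a positive integer. The conditions refer to model \eqref{model}, with $z_0=0$.
\begin{description}
\item (A) $1\le\lambda\le p$, and $\|P(t)-P(s)\|\le M|t-s|^\beta$ on $[0,1]$.
\item (F) The factors are deterministic. For every set $I$ of at least $\ell$ consecutive dates and every unit vector $v$,
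\[
\frac1{|I|}\sum_{i\in I}|z_i|^2\le M,\qquad \frac1{|I|}\sum_{i\in I}(v\T z_i)(v\T z_{i-\kappa})\ge\frac1M .
\]
\item (M1) The stacked noise vector equals $\Psi\epsilon$, where $\Psi$ is a deterministic linear map with $\|\Psi\|\le M$. The sequence $\epsilon$ has independent centered entries with sub-Gaussian norms at most $M$.
\item (M2) For every $k$, the joint law of $(e_i)_{i\le k}$ and $(e_i)_{i\ge k+\ell}$ is within $n^{-2}$ in total variation of the product of the two marginal laws.
\end{description}
Random factors that are independent of the noise are covered by conditioning, provided (F) holds with probability tending to one. For $\kappa=0$, this is so with $\ell\asymp\log n$ for stationary Gaussian factors whose spectral density is bounded above and below. Conditions (M1) and (M2) allow serial and cross-sectional dependence. For example, they hold with $\ell\asymp\log(np)$ for Gaussian VAR(1) noise whose time-varying coefficient matrices have norms bounded away from one and whose innovation covariances are bounded above and below.

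Following \cite{wuzhou}, we consider two settings.
\begin{description}
\item (S1) $\E e_ie_{i-1}\T=0$ for all $i$, and $\kappa=1$. Put $b_n=0$.
\item (S1$'$) The noise may be serially correlated, and $\kappa=0$. Put $b_n=1/\lambda$.
\end{description}
Under (S1) the dimension may be fixed, and (F) asks for positively autocorrelated factors. The last condition concerns the tuning parameters.
\begin{description}
\item (T) $J\to\infty$, $Jp/(\lambda n)\to0$, $K\le n/(6\ell)$, and
\[
\delta_n:=K^{1-2\beta}+Kb_n^2+\frac{K^{3/2}\sqrt p}{\lambda n}\to0 .
\]
\end{description}

\section{Asymptotic Results for Model Estimation}\label{sec:res}
\begin{theorem}\label{thm:upper}
Let $1/2<\beta\le1$. Assume (A), (F), (M1), (M2), (T), and either (S1) or (S1$'$). With probability tending to one, all inverses in the algorithm exist. There is a random matrix $H$, the same for all dates, with $\|H\|+\|H^{-1}\|=O_p(1)$ and the following properties.
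\begin{description}
\item (i) Under (S1$'$), $\|H\hat z-z\|_n=O_p(\lambda^{-1/2}+\delta_n)$. If also $\sqrt\lambda\,\delta_n\to0$, then for any dates $i=i_n$ with $|z_i|=O(1)$,
\begin{equation}\label{oracle}
\sqrt\lambda\,(H\hat z_i-z_i)=V(i/n)\T e_i+o_p(1).
\end{equation}
\item (ii) If $\lambda\asymp p$, then in both settings and for each $t\in(0,1]$,
\[
\|\hat A(t)H^{-1}-V(t)\|=O_p(1)\,\big\{\|\tilde P(t)-P(t)\|+\delta_n\big\}.
\]
\end{description}
\end{theorem}

The leading term in \eqref{oracle} is the error of least squares with known loadings, as in the static theory of \cite{bai}. Part (ii) includes fixed $p$ under (S1). In that case, with $\ell\asymp\log n$, one can take $\delta_n\asymp n^{-(4\beta-2)/(4\beta+1)}$.

We now show that (i) cannot be improved. The loss is the residual from regressing the true factors on the estimated ones,
\[
L(\hat z,z)=\min_{H\in\R^{d\times d}}\|z-H\hat z\|_n .
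\]
Let $\Theta_n(\beta)$ be the class of models satisfying (A), (M1), (M2) and (F) with $\kappa=0$. For $\beta\le1/2$, keep only the infinitely differentiable span paths in this class, so that $z$ is well defined, and put $\psi_n=1$. For $\beta>1/2$ we have $\psi_n\asymp K_*^{1-2\beta}$, where
\[
K_*=\min\big\{(\lambda^2n^2/p)^{1/(4\beta+1)},\ \lambda^{1/\beta},\ n/\ell\big\}.
\]

\begin{theorem}\label{thm:minimax}
Suppose $\lambda\to\infty$, $\lambda\le p=o(\lambda n)$ and $\ell=o(n)$.
\begin{description}
\item (i) Let $1/2<\beta\le1$. Let $J\to\infty$ slowly enough, and let $K$ be the largest multiple of $J$ not exceeding $K_*/6$. Then (T) holds under (S1$'$) with $\delta_n\asymp\psi_n$, and $L(\hat z,z)=O_p(\lambda^{-1/2}+\psi_n)$ uniformly over $\Theta_n(\beta)$.
\item (ii) Let $0<\beta\le1$. There is $C_0=C_0(d)$ such that, if $M\ge C_0$ and $\ell\ge C_0\log n$, then
\[
\liminf_{n\to\infty}\ \inf_{\check z}\ \sup_{\Theta_n(\beta)}\p\big\{L(\check z,z)\ge c(\lambda^{-1/2}+\psi_n)\big\}\ge\frac14,
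\]
where the infimum is over all estimators.
\end{description}
\end{theorem}

The condition $p=o(\lambda n)$ is the usual one for consistency of the leading eigenvectors with static loadings. Take strong factors and $\ell\asymp\log n$. For a Lipschitz span, the known-loading rate $p^{-1/2}$ is attainable exactly when $p\lesssim n^{4/3}$. For $p\asymp n$, it is attainable exactly when $\beta\ge7/8$. For $\beta\le1/2$, no estimator is uniformly consistent.

\begin{remark}
The lower bound $\lambda^{-1/2}$ is proved with static loadings. It is therefore also the minimax rate over classes smoother than Lipschitz whenever it is the rate for $\beta=1$. Outside that range, which for strong factors means $p\gg n^{4/3}$, we do not determine the rate for smoother spans. Nor do we treat a number of factors that changes with time.
\end{remark}

\section{Theoretical Results for Inference on the Factors}\label{sec:inf}
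The error $\lambda^{-1/2}$ averages out over time, so only the linking error remains in sample moments.

\begin{theorem}\label{thm:mom}
Assume the conditions of Theorem \ref{thm:upper} with (S1$'$). Let $h\ge0$ be fixed, and let $(g_i)$ be a real sequence that is independent of the noise, with $\|g\|_n=O_p(1)$. Then
\[
\max_{j\le n}\Big|\frac1n\sum_{i\le j}g_i(H\hat z_i-z_i)\Big|
+\max_{j\le n-h}\Big\|\frac1n\sum_{i\le j}\big(H\hat z_{i+h}\hat z_i\T H\T-z_{i+h}z_i\T\big)\Big\|=O_p(\delta_n).
\]
\end{theorem}

In particular, the least squares coefficients of $g$ on $H\hat z$ and on $z$ differ by $O_p(\delta_n)$.

\begin{theorem}\label{thm:test}
Assume the conditions of both parts of Theorem \ref{thm:minimax}, with $\beta>1/2$.
\begin{description}
\item (i) $T_h(\hat z)=T_h(z)+O_p(\sqrt n\,\psi_n)$ uniformly over $\Theta_n(\beta)$.
\item (ii) Let $\psi_n^\circ$ be \eqref{psi} with $\ell$ replaced by $1$. Let $\Gamma=\mathrm{diag}(2,1,\dots,1)$, and let $R(\theta)$ be the rotation of the first two coordinates whose $(1,2)$ entry is $\sin\theta$. There are two models whose data laws are within $1/4$ in total variation and which have the following properties. In both, the span path (possibly random), the factors and the noise are independent. Conditions (A), (M1) and (M2) hold, and (F) holds with probability tending to one. The $z_i$ are independent centered Gaussian vectors. Their covariance is $\Gamma$ in the first model. In the second it is, uniformly in $i$,
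\[
R(\theta i/n)\,\Gamma\,R(\theta i/n)\T+o(\theta),\qquad \theta\asymp\psi_n^\circ .
\]
\end{description}
\end{theorem}

If $\sqrt n\,\psi_n\to0$, then $T_h(\hat z)$ inherits any limit law of $T_h(z)$, under the null and under local alternatives. If $\sqrt n\,\psi_n^\circ\to\infty$, some changes in the factor covariance that are much larger than $n^{-1/2}$ cannot be consistently detected from the panel. For strong factors, $\beta=1$ and $\ell\asymp\log n$, these two cases are exactly $\sqrt n/p\to0$ and $\sqrt n/p\to\infty$. The first is the condition of Bai and Ng \cite{baing} for static loadings.

These statements concern the linked factors. Passing to the $f_i$ of Proposition \ref{prop:rc} adds $O_p(p^{-1/2})$ to the error in the moments.

\section{Selection of Tuning Parameters}\label{sec:tune}
The rates do not depend on $J$, subject to (T). Under (S1$'$), the choice
\[
K\asymp\min\{(\lambda n^2/p)^{1/3},\ \lambda^{3/2},\ n/\ell\},\qquad K\le n/(6\ell),
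\]
does not involve $\beta$. It is the largest admissible order for which the last two terms of $\delta_n$ are $O(\lambda^{-1/2})$. If $\psi_n\lesssim\lambda^{-1/2}$, then $K_*$ has that property too. Hence $K_*\lesssim K$ and $K^{1-2\beta}\lesssim\psi_n$. So this single choice attains the known-loading rate for every $\beta$ at which that rate is attainable. For strong factors with $p\asymp n$ and $\ell\asymp\log n$, it is $K\asymp n^{2/3}$.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:id} and Proposition \ref{prop:rc}}

\noindent{\bf Existence.} Let $\beta>1/2$. For orthogonal projections $P_1,P_2,P_3$,
\[
P_3P_1-P_3P_2P_1=P_3(P_3-P_2)(P_1-P_2)P_1 .
\]
Consider the product in \eqref{tau} for a partition of $[s,t]$ into $r\ge2$ intervals. Some interior point has its two neighbours within $2(t-s)/(r-1)$ of each other. Deleting it changes the product by at most $L^2\{(t-s)/(r-1)\}^{2\beta}$. Repeating this step, as in \cite{young}, shows that the product is within $CL^2(t-s)^{2\beta}$ of $P(t)P(s)$.

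All factors are contractions. Hence refining a partition of mesh $\Delta$ changes the product by at most $CL^2(t-s)\Delta^{2\beta-1}$. The limit $\tau_{s,t}$ therefore exists, the convergence is uniform over paths with constant $L$, and
\begin{equation}\label{sew}
\|\tau_{s,t}-P(t)P(s)\|\le CL^2(t-s)^{2\beta}.
\end{equation}
This gives (R1), (R2), (R4) and (R5).

For $v$ in the range of $P_1$ we have $|v|^2-|P_2v|^2=|(P_1-P_2)v|^2$. The total relative loss of squared length along a partition is thus at most $L^2(t-s)\Delta^{2\beta-1}$, and so $\tau_{s,t}\T\tau_{s,t}=P(s)$. Since $\tau(\bar P)=\tau(P)\T$, (R3) follows, and $V(t)$ is an orthonormal basis of the range of $P(t)$. Finally,
\[
V(t)\T V(s)-I_d=V(t)\T\{P(t)P(s)-\tau_{s,t}\}V(s),
\]
so \eqref{sew} gives \eqref{hor}.

\medskip\noindent{\bf Uniqueness.} Let $\tau$ satisfy (R1)--(R5), for any $\beta\in(0,1]$. Put $s=(a+b)/2$. Every geodesic of the Grassmann manifold, parametrized on $[a,b]$, is the case $\vartheta=1$ of
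\[
P_\vartheta(t)=e^{\vartheta(t-s)\Omega}P_*e^{-\vartheta(t-s)\Omega},\qquad 0\le\vartheta\le1,
\]
where $P_*$ is a projection, $\Omega$ is skew-symmetric, and $S\Omega S=-\Omega$ for the reflection $S=2P_*-I_p$; see \cite{eas}. Put $Q=e^{\vartheta(b-s)\Omega}$, so that $P_\vartheta(a)=Q^{-1}P_*Q$ and $P_\vartheta(b)=QP_*Q^{-1}$. Then $\tau(P_\vartheta)=QX_\vartheta Q$ for a matrix $X_\vartheta=P_*X_\vartheta P_*$.

The reflection reverses the path: $SP_\vartheta S=\bar P_\vartheta$. Also $SQS=Q^{-1}$ and $SX_\vartheta S=X_\vartheta$. By (R4) and (R3),
\[
Q^{-1}P_*Q=S\tau(P_\vartheta)S\,\tau(P_\vartheta)=Q^{-1}X_\vartheta^2Q .
\]
So $X_\vartheta$ is an involution of the range of $P_*$, and its trace is an integer. By (R5) it is continuous in $\vartheta$, and by (R1) $X_0=P_*$. Hence $X_1$ has trace $d$, which forces $X_1=P_*$.

Thus $\tau$ is determined on geodesics and, by (R2), on piecewise geodesics. The piecewise geodesic interpolants of a span path on finer and finer regular grids converge to it uniformly. Their H\"older constants in the Riemannian distance are at most three times that of the path, and this distance is equivalent to the operator norm distance. By (R5), $\tau$ is determined on all span paths. This proves (i).

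The same argument shows that, for every $\beta\in(0,1]$, a rule satisfying (R1)--(R5) agrees with \eqref{tau} on Lipschitz paths.

\medskip\noindent{\bf Small loops.} Let $B(t)$ be a continuously differentiable $p\times d$ matrix of full rank. Let $V$ be the frame of Theorem \ref{thm:id} for its span, and put $G=V\T B$. Then $B=VG$ and $G\T G=B\T B$. Since $V\T\dot V=0$,
\begin{equation}\label{ode}
\dot G=V\T\dot B=G(B\T B)^{-1}B\T\dot B .
\end{equation}

Fix a smooth $1$-periodic function $\phi=(\phi_1,\phi_2,0,\dots,0)\T$ with $|\phi|\le1$ and $\int_0^1\phi_1\dot\phi_2>0$, whose restriction to $[0,1]$ has compact support in $(0,1/2)$. Fix $V_0$ with $V_0\T V_0=I_d$, and unit vectors $u_1,\dots,u_K$ orthogonal to its columns. For $t$ in the closure of cell $k$ put
\begin{equation}\label{loop}
B(t)=V_0+\rho\,u_k\phi(Kt)\T .
\end{equation}

\begin{lemma}\label{lem:loop}
Let $0<\rho\le c$ and $V(0)=V_0$. The span of \eqref{loop} has $\beta$-H\"older constant at most $C\rho K^\beta$. The matrix $G=V\T B$ does not depend on $u_1,\dots,u_K$. For some $\theta\asymp K\rho^2$,
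\[
G(1)=R(\theta),\qquad \sup_t\|G(t)-R(\theta t)\|\le C\rho^2 .
\]
\end{lemma}
\begin{proof}
The singular values of $B$ are at least one, so
\[
\|P(t)-P(s)\|\le C\|B(t)-B(s)\|\le C\rho\min(1,K|t-s|)\le C\rho K^\beta|t-s|^\beta .
\]
Equation \eqref{ode} reads $\dot G=G\cdot K\rho^2\phi\dot\phi\T/(1+\rho^2|\phi|^2)$, with $\phi$ and $\dot\phi$ evaluated at $Kt$. Its coefficient is free of $u_k$, has period $1/K$, and involves only the first two coordinates. On the first cell $G=I_d+O(\rho^2)$, and
\[
G(1/K)=I_d+\rho^2\int_0^1\phi\dot\phi\T+O(\rho^4).
\]
This matrix is orthogonal because $B(1/K)=V_0$. So it equals $R(\omega)$ with $\omega\asymp\rho^2$. By periodicity, $G(t+1/K)=R(\omega)G(t)$. Take $\theta=K\omega$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:id}(ii).} Take $\rho=c_0K^{-1/2}$ with $c_0$ small, and let $K\to\infty$. The spans of \eqref{loop} are smooth, have bounded $\beta$-H\"older constants, and converge uniformly to the constant path $V_0V_0\T$. A rule satisfying (R1)--(R5) must assign to them $V(1)V_0\T=V_0R(-\theta)V_0\T$, with $\theta\asymp c_0^2$. This contradicts (R1) and (R5). \hfill$\Box$

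\medskip\noindent{\bf Proof of Proposition \ref{prop:rc}.} The function $u\mapsto\E a(t)a(t+u)\T$ is even and differentiable, so $\E a(t)\dot a(t)\T=0$. By independence of the rows,
\[
\E\int_0^1\|p^{-1}A\T\dot A\|\,dt=O(p^{-1/2}).
\]
Hence $p^{-1}A(t)\T A(t)=\E a(0)a(0)\T+O_p(p^{-1/2})$ uniformly in $t$, and $A$ has full rank throughout with probability tending to one. Now integrate \eqref{ode} with $B=p^{-1/2}A$, using $G\T G=B\T B$. \hfill$\Box$

\subsection{Proof of Theorems \ref{thm:upper} and \ref{thm:mom}}
Write $\delta=\delta_n$, $V_k=V(k/K)$, $\sigma=(\lambda m)^{-1/2}$ and $\mu=K^{-\beta}+b_n+\sigma^2$. We have $m\ge\ell$, $m\ge n/(12K)$ and $1/K\le\delta$. For large $n$ it follows that
\begin{equation}\label{ineq}
Kp\sigma^4\le C\delta^2,\qquad K\mu^2\le C\delta,\qquad \mu\le C\delta .
\end{equation}
Under (S1$'$) we also have $1/p\le1/\lambda\le\mu$. Since $\sigma^4\le C\delta^2/(Kp)$, in that setting
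\begin{equation}\label{ineq2}
1/\lambda\le C\delta,\qquad \sqrt{J/(\lambda n)}\le\sigma\le C\delta .
\end{equation}

\begin{lemma}\label{lem:pilot}
Let $I$ be a union of runs $I_k^a$, and let $S_I=|I|^{-1}\sum_{i\in I}x_ix_{i-\kappa}\T$.
\begin{description}
\item (i) For unit vectors $u,v$ and $y>0$, $\ \p\{|u\T(S_I-\E S_I)v|>y\}\le Ce^{-c\lambda|I|\min(y^2,y)}$.
\item (ii) Suppose the cells meeting $I$ lie within distance $\Delta$ of $t$. Then $\|\E S_I-V(t)\Gamma_IV(t)\T\|\le C(\Delta^\beta+b_n)$ for a matrix $\Gamma_I$ with singular values in $[1/M,M]$.
\item (iii) $\max_k\sup_{t\in\text{cell }k}\|U_kU_k\T-P(t)\|=o_p(1)$.
\end{description}
\end{lemma}
\begin{proof}
(i) The variable is the sum of a linear form and a centered quadratic form in $\epsilon$. By (F) and (M1), the linear form is sub-Gaussian with variance proxy $C/(\lambda|I|)$. The quadratic form is $(\lambda|I|)^{-1}(\epsilon\T Q\epsilon-\E\epsilon\T Q\epsilon)$, where $\|Q\|\le M^2$ and $Q$ has rank at most $|I|$. The Hanson--Wright inequality \cite{rv} states that
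\[
\p(|\epsilon\T Q\epsilon-\E\epsilon\T Q\epsilon|>x)\le2\exp\{-c\min(x^2/\|Q\|_F^2,\ x/\|Q\|)\}.
\]
Since $\lambda\ge1$, (i) follows.

(ii) Take $\Gamma_I=|I|^{-1}\sum_{i\in I}z_iz_{i-\kappa}\T$, and use (F), the H\"older continuity of $V$, and $\lambda^{-1}\|\E e_ie_{i-\kappa}\T\|\le Cb_n$.

(iii) Each pilot uses a set $I$ with $|I|\asymp n/J$. Fix $y\in(0,1)$. The unit sphere has a $1/4$-net with at most $9^p$ points. By (i), the probability that $\|S_I-\E S_I\|>2y$ for some pilot is at most $CJ\,81^p\exp(-cy^2\lambda n/J)$. As $p=o(\lambda n/J)$, this is $O(J^3/(\lambda n)^2)=O(\delta^2)$.

By Wedin's theorem \cite{wedin}, perturbing a rank-$d$ matrix moves its leading $d$-dimensional left singular projection by at most a constant times the norm of the perturbation, divided by the $d$th singular value. Apply this together with (ii), taking $\Delta=3/J$.
\end{proof}

Call a pilot \emph{good} if $\|U_kU_k\T-P(t)\|\le1/2$ throughout its window. The singular values of $U_k\T V(t)$ are then at least $\sqrt3/2$ there.

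The $3K$ matrices $S_k^a$ depend on stretches of noise that are at least $\ell$ dates apart. By (M2), their joint law is within $3K/n^2=o(1)$ of the product law. In the next two lemmas we may therefore treat them as independent. We also condition on all $S_k^0$ and assume that the pilots are good.

\begin{lemma}\label{lem:run}
Let $Y$ be $Y_k$ or $W_k$. There is an event $\mathcal E$, determined by $Y$ and with $\p(\mathcal E^c)\le C\sigma^4$, on which $V_k\T Y$ is invertible. Put $N=(I_p-V_kV_k\T)Y(V_k\T Y)^{-1}$ on $\mathcal E$, and $N=0$ otherwise. Then, for all unit vectors $u$,
\[
V_k\T N=0,\qquad \|\E N\|\le C\mu,\qquad \|u\T(N-\E N)\|_{\mathcal L^4}\le C\sigma .
\]
\end{lemma}
\begin{proof}
Put $\Xi=Y-\E Y$, $\Lambda=V_k\T\E Y$, $P^\perp=I_p-V_kV_k\T$ and $D=P^\perp\E Y$. By Lemma \ref{lem:pilot}(ii), $\|D\|\le C(K^{-\beta}+b_n)$, and the singular values of $\Lambda$ exceed a constant $2c_1$ for large $n$. By Lemma \ref{lem:pilot}(i), $\|u\T\Xi\|_{\mathcal L^4}\le C\sigma$ for every unit $u$.

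Let $\mathcal E=\{\|V_k\T\Xi\|\le c_1\}$. Markov's inequality gives the bound on $\p(\mathcal E^c)$. Let $F=(V_k\T Y)^{-1}$ on $\mathcal E$, and $F=0$ otherwise. Both on and off $\mathcal E$ we have $\|F\|\le C$ and $\|F-\Lambda^{-1}\|\le C\|V_k\T\Xi\|$. Now
\[
N-D\Lambda^{-1}=D(F-\Lambda^{-1})+P^\perp\Xi F,
\]
which gives the $\mathcal L^4$ bound. Moreover $\E N=D\,\E F+P^\perp\E\{\Xi(F-\Lambda^{-1})\}$. By the Cauchy--Schwarz inequality, $|u\T\E N|\le C(\|D\|+\sigma^2)$.
\end{proof}

Write $N_k$ and $N_k'$ for the matrices obtained from $Y_k$ and $W_k$. These $2K$ matrices are independent. Put $\nu_k=\|U_k\T N_k\|$, so that
\begin{equation}\label{nu}
\|\nu_k\|_{\mathcal L^4}\le C(\mu+\sigma).
\end{equation}

\begin{lemma}\label{lem:chain}
With probability tending to one, $\max_k\nu_k\le1/4$, step (3) is well defined, and
\[
\hat A_k=(V_k+N_k)\Pi_kH\quad\text{for all }k,\qquad H=\{U_1\T(V_1+N_1)\}^{-1},
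\]
where $\Pi^*:=\max_k\|\Pi_k-I_d\|=O_p(\delta)$.
\end{lemma}
\begin{proof}
\emph{One link.} Define $\gamma_k$ and $\alpha_k$ by
\[
I_d+\gamma_k=(V_k+N_k')\T(V_k+N_k),\qquad I_d+\alpha_k=(V_k+N_k')\T(V_{k+1}+N_{k+1}).
\]
Because $V_k\T N_k=V_k\T N_k'=0$ for every $k$, only second-order terms remain:
\begin{align*}
\gamma_k&=N_k'^{\top}N_k,\\
\alpha_k&=(V_k\T V_{k+1}-I_d)+N_k'^{\top}(V_{k+1}-V_k)+(V_k-V_{k+1})\T N_{k+1}+N_k'^{\top}N_{k+1}.
\end{align*}
Let $\tilde N$ and $\tilde N'$ be the centered versions of two different matrices among the $N_k,N_k'$. Conditioning on $\tilde N'$ gives
\[
\E\|\tilde N'^{\top}\tilde N\|_F^2\le C\sigma^2\,\E\|\tilde N'\|_F^2\le Cp\sigma^4 .
\]
Using independence, \eqref{hor}, Lemma \ref{lem:run} and \eqref{ineq}, we obtain
\begin{equation}\label{ag}
\begin{aligned}
\|\E\alpha_k\|+\|\E\gamma_k\|&\le C\mu^2\le C\delta/K,\\
\E\|\alpha_k\|^2+\E\|\gamma_k\|^2&\le C(\mu^4+\mu^2\sigma^2+p\sigma^4)\le C\delta^2/K .
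\end{aligned}
\end{equation}
Put $\xi_k=(I_d+\alpha_k)^{-1}(\gamma_k-\alpha_k)$ if $\max(\|\alpha_k\|,\|\gamma_k\|)\le1/4$, and $\xi_k=0$ otherwise. In both cases
\[
\|\xi_k\|\le C(\|\alpha_k\|+\|\gamma_k\|),\qquad \|\xi_k-(\gamma_k-\alpha_k)\|\le C(\|\alpha_k\|^2+\|\gamma_k\|^2).
\]
Therefore
\begin{equation}\label{xi}
\|\E\xi_k\|\le C\delta/K,\qquad \E\|\xi_k\|^2\le C\delta^2/K .
\end{equation}

Let $\xi_0=0$, $\Pi_0=I_d$ and $\Pi_{k+1}=(I_d+\xi_k)\Pi_k$. By \eqref{ineq}, \eqref{nu} and \eqref{ag}, outside an event of probability $O(\delta^2)$ all the events $\mathcal E$ occur and all of $\nu_k$, $\|\alpha_k\|$, $\|\gamma_k\|$ are at most $1/4$. Then $Y_k=(V_k+N_k)V_k\T Y_k$ and $W_k=(V_k+N_k')V_k\T W_k$. The invertible right factors cancel in step (3), which becomes
\[
\hat A_1=(V_1+N_1)H,\qquad \hat A_{k+1}=(V_{k+1}+N_{k+1})(I_d+\alpha_k)^{-1}(V_k+N_k')\T\hat A_k .
\]
The representation follows by induction.

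\emph{Accumulation.} We have the identity
\[
\Pi_{k+1}-I_d=\sum_{j=1}^k\big\{(\xi_j-\E\xi_j)+\E\xi_j+\xi_j\xi_{j-1}\big\}\Pi_{j-1}.
\]
Let $Z_k$ be the same sum with $\Pi_{j-1}$ replaced by $\Pi_{j-1}1\{\|\Pi_{j-1}\|\le2\}$. The matrix $\xi_j$ is a function of $(N_j,N_j',N_{j+1})$. It is therefore independent of $(\xi_1,\dots,\xi_{j-2})$, which determines $\Pi_{j-1}$. Hence the terms containing $\xi_j-\E\xi_j$ form one martingale difference sequence over even $j$ and another over odd $j$. By Doob's inequality and \eqref{xi},
\[
\E\max_k\|Z_k\|\le C\Big(\sum_j\E\|\xi_j\|^2\Big)^{1/2}+C\sum_j\|\E\xi_j\|+C\sum_j\E\|\xi_j\|^2\le C\delta .
\]
On the event $\max_k\|Z_k\|\le1$, induction on $k$ shows that $\|\Pi_k\|\le2$ and $\Pi_{k+1}-I_d=Z_k$ for all $k$. Markov's inequality completes the proof.
\end{proof}

We now return to the true law of the data. For date $i$ in cell $k$, put
\[
\eta_i=\lambda^{-1/2}\{U_k\T V(i/n)\}^{-1}U_k\T e_i
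\]
if the pilot $U_k$ is good, and $\eta_i=0$ otherwise.

\begin{lemma}\label{lem:eta}
We have $n^{-1}\sum_i|\eta_i|^4=O_p(\lambda^{-2})$. For any dates $i=i_n$, $\sqrt\lambda\,\eta_i=V(i/n)\T e_i+o_p(1)$. For $g$ as in Theorem \ref{thm:mom},
\[
\max_j\Big|n^{-1}\sum_{i\le j}g_i\eta_i\Big|=O_p\big(\sqrt{J/(\lambda n)}\big).
\]
\end{lemma}
\begin{proof}
Condition on $g$. A whole window separates window $j$ from the data used for its pilot. Let $\E^*$ denote expectation when that pilot and the noise in window $j$ are made independent. For nonnegative functions $X_j$ of these two objects, (M2) gives
\[
\p\Big(\sum_jX_j>y\Big)\le y^{-1}\sum_j\E\min(X_j,y)\le y^{-1}\sum_j\E^*X_j+Jn^{-2}.
\]
So it suffices to bound moments under $\E^*$.

Given the pilot, (M1) yields $\E^*|\eta_i|^4\le C\lambda^{-2}$, which proves the first claim. For a good pilot,
\[
\sqrt\lambda\,\eta_i-V(i/n)\T e_i=\{U_k\T V(i/n)\}^{-1}U_k\T\{I_p-P(i/n)\}e_i .
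\]
The $d\times p$ matrix multiplying $e_i$ has norm $o_p(1)$ by Lemma \ref{lem:pilot}(iii). This proves the second claim.

For every interval $I$ of dates within one window, (M1) gives
\[
\E^*\Big|\sum_{i\in I}g_i\eta_i\Big|^4\le C\Big(\lambda^{-1}\sum_{i\in I}g_i^2\Big)^2 .
\]
By Theorem 1 of \cite{moricz}, such a bound for all intervals implies the same bound, with another constant, for the maximal partial sum over the window. The expectations of these $J$ maxima therefore add up to at most $C(Jn/\lambda)^{1/2}\|g\|_n$, by the Cauchy--Schwarz inequality.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:upper}.} On the event of Lemma \ref{lem:chain}, the singular values of $U_k\T(V_k+N_k)$ lie in $[1/2,5/4]$. Since $\Pi^*=o_p(1)$, step (4) is well defined with probability tending to one, and $H$ and $H^{-1}$ are bounded. For date $i$ in cell $k$,
\[
H\hat z_i=\Pi_k^{-1}(U_k\T V_k+U_k\T N_k)^{-1}U_k\T V(i/n)\,(z_i+\eta_i)=z_i+\eta_i+r_i,
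\]
where
\begin{equation}\label{ri}
|r_i|\le C(\Pi^*+K^{-\beta}+\nu_k)(|z_i|+|\eta_i|).
\end{equation}

Assume (S1$'$). By \eqref{ineq}, \eqref{ineq2} and \eqref{nu}, $K^{-1}\sum_k\nu_k^4=O_p(\delta^4)$. Each cell has at most $2n/K$ dates, and the sum of $|z_i|^2$ over it is at most $2Mn/K$. The Cauchy--Schwarz inequality and Lemma \ref{lem:eta} now give
\begin{equation}\label{rn}
\|r\|_n=O_p(\delta),\qquad \|\eta\|_n=O_p(\lambda^{-1/2}).
\end{equation}
This proves the first claim in (i). At a single date with $|z_i|=O(1)$, \eqref{ri} gives $r_i=O_p(\delta)$. So \eqref{oracle} follows from Lemma \ref{lem:eta}.

For (ii), use $P(k/K)N_k=0$ to write
\[
\hat A(t)H^{-1}=V_k\Pi_k+\{\tilde P(t)-P(k/K)\}(V_k+N_k)\Pi_k .
\]
The first term is $V(t)+O_p(\delta)$. In the second, $\|P(k/K)-P(t)\|\le C\delta$, and $\|N_k\|=O_p(\mu+\sqrt p\,\sigma)=O_p(1)$ because $\lambda\asymp p$. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{thm:mom}.} Substitute $H\hat z_i=z_i+\eta_i+r_i$ and expand. By \eqref{rn} and the Cauchy--Schwarz inequality, the terms containing $r$ are $O_p(\delta)$ and the term quadratic in $\eta$ is $O_p(1/\lambda)$, uniformly in $j$. The remaining terms are linear in $\eta$. They are $O_p(\sqrt{J/(\lambda n)})$ by Lemma \ref{lem:eta}, applied to $g$ and to the shifted coordinates of $z$. Now use \eqref{ineq2}. \hfill$\Box$

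\subsection{Proof of Theorems \ref{thm:minimax} and \ref{thm:test}}

\noindent{\bf Upper bounds.} The assumptions give $K_*\to\infty$. Choose $J\to\infty$ with $J\le K_*/6$ and $Jp=o(\lambda n)$. Then $K\asymp K_*$ and $K\le n/(6\ell)$. Since $K\le\lambda^{1/\beta}$ and $K\le(\lambda^2n^2/p)^{1/(4\beta+1)}$, each of the last two terms of $\delta_n$ is at most $K^{1-2\beta}$. So $\delta_n\asymp\psi_n\to0$, and Theorem \ref{thm:minimax}(i) follows from Theorem \ref{thm:upper}.

Theorem \ref{thm:test}(i) follows from Theorem \ref{thm:mom}. Indeed, $T_h(\hat z)=T_h(H\hat z)$, the eigenvalues of $n^{-1}\sum_iz_iz_i\T$ lie in $[1/M,M]$, and the partial sums of $z_{i+h}z_i\T$ have norm at most $Mn$.

\medskip\noindent{\bf Two indistinguishable models.} Let $1/2\le\beta\le1$, $K\le n$ and $\rho=c_0K^{-\beta}$. Take $c_0$ small enough that the span of \eqref{loop} has H\"older constant at most one and that $\theta\le1$ in Lemma \ref{lem:loop}. Then $\theta\asymp K^{1-2\beta}$. Let the $w_i$ be independent $N(0,\Gamma)$ vectors, and consider
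\[
\p_0:\ x_i=V_0w_i+\lambda^{-1/2}e_i,\qquad\qquad \p_1:\ x_i=B(i/n)w_i+\lambda^{-1/2}e_i .
\]
The $e_i$ are independent of each other and of $w$, and are $N(0,I_p)$ unless stated otherwise. The linked factors are $z=w$ under $\p_0$, and $z=Gw:=(G(i/n)w_i)_i$ under $\p_1$.

We claim that, in each of the following four cases, the two laws of the data are within $1/4$ in total variation when $c_0$ is small.

\emph{Case (a): $K\ge(\lambda^2n^2/p)^{1/(4\beta+1)}$.} Fix an orthonormal basis of the orthogonal complement of $V_0$. Let the $u_k$ have independent symmetric coordinates $\pm(p-d)^{-1/2}$ in this basis. Put
\[
q_k=\lambda\rho^2\sum_{i\in\text{cell }k}\{\phi(Ki/n)\T w_i\}^2 .
\]
Let $u_k'$ be an independent copy of $u_k$. Conditionally on $w$, the chi-square divergence of the Gaussian location mixture $\p_1$ from $\p_0$ satisfies
\[
1+\chi^2=\prod_k\E\{\exp(q_ku_k\T u_k')\mid w\}\le\exp\Big\{\frac{\sum_kq_k^2}{2(p-d)}\Big\}.
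\]
The exponent has expectation at most $C\lambda^2\rho^4n^2/(Kp)\le Cc_0^4$. The claim follows from Markov's inequality.

\emph{Case (b): $K\ge\lambda^{1/\beta}$.} Fix the $u_k$. Under $\p_1$, give $e_i$ the covariance
\[
I_p+\lambda\{V_0\Gamma V_0\T-B(i/n)\Gamma B(i/n)\T\}.
\]
This is within $C\lambda\rho\le Cc_0\le1/2$ of $I_p$. The two laws of the data are equal.

\emph{Case (c): $K=n$.} Here $B(i/n)=V_0$ for all $i$, so the two laws are equal.

\emph{Case (d): $K=\lceil4n/\ell\rceil$.} In both models, replace $w_i$ by zero whenever $\phi(Ki/n)\ne0$. The two laws are again equal. Only dates in the first half of a cell are affected, and $n/K\in[\ell/5,\ell/4]$. So for large $n$, every set of at least $\ell$ consecutive dates keeps a fixed fraction of its $w_i$.

In all four cases (A), (M1) and (M2) hold. The nonzero vectors in $w$, and those in $Gw$, are independent Gaussians whose covariance matrices have eigenvalues in $[1,4]$. Apply Bernstein's inequality and a union bound over at most $n^2$ intervals. If $C_0$ is large, this shows that $w$ and $Gw$ satisfy (F) with probability tending to one.

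For Theorem \ref{thm:test}(ii), take
\[
K=\big\lceil\min\{(\lambda^2n^2/p)^{1/(4\beta+1)},\ \lambda^{1/\beta},\ n\}\big\rceil .
\]
One of the cases (a)--(c) applies, and $\theta\asymp\psi_n^\circ$. The covariance formula follows from Lemma \ref{lem:loop}, since $\rho^2\asymp\theta/K=o(\theta)$. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{thm:minimax}(ii).} The class $\Theta_n(\beta)$ grows as $\beta$ decreases below $1/2$, so assume $\beta\ge1/2$. Given $w$ and the $u_k$, the models above belong to $\Theta_n(\beta)$ with probability tending to one. It therefore suffices to bound the loss from below under $\p_0$ or under $\p_1$.

\emph{Step 1: the term $\lambda^{-1/2}$.} Work under $\p_0$, with no $w_i$ set to zero. Given the data, the first coordinates of $w_1,\dots,w_n$ are independent Gaussians with variance $(\lambda+1/2)^{-1}$. Their squared distance from any fixed subspace of $\R^n$ of dimension at most $d$ stochastically dominates $(\lambda+1/2)^{-1}\chi^2_{n-d}$. Thus $L(\check z,z)\ge c\lambda^{-1/2}$ with probability tending to one.

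\emph{Step 2: separation.} If $\beta=1/2$, use case (c). Otherwise use case (a) or (b) with $K=\lceil K_*\rceil$, or case (d), according to which term attains the minimum in $K_*$. Then $K\to\infty$ and $\theta\asymp\psi_n$. We claim that, when $w$ satisfies (F) and $n$ is large, every sequence $\check z$ satisfies
\begin{equation}\label{sep}
L(\check z,w)+L(\check z,Gw)\ge c_2\theta .
\end{equation}

Suppose $\|w-H_0\check z\|_n\le\varepsilon$ and $\|Gw-H_1\check z\|_n\le\varepsilon$. As $\theta\le1$, we may assume $\varepsilon\le M^{-1/2}/2$. By (F), $\|v\T H_0\check z\|_n\ge M^{-1/2}/2$ for all unit $v$. Hence $H_0$ is invertible, and $H_2=H_1H_0^{-1}$ satisfies $\|H_2\|\le C\|H_1\check z\|_n\le C$. It follows that $\|Gw-H_2w\|_n\le C\varepsilon$.

Fix $\Delta\in(0,1/2)$. By Lemma \ref{lem:loop}, $G$ is within $C(\Delta+1/K)\theta$ of $I_d$ on $[0,\Delta]$, and within the same distance of $R(\theta)$ on $[1-\Delta,1]$. Both intervals contain at least $\ell$ dates for large $n$. Applying (F) on each of them gives
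\[
\theta/2\le\|I_d-H_2\|+\|R(\theta)-H_2\|\le C\Delta^{-1/2}\varepsilon+C(\Delta+1/K)\theta .
\]
A small fixed $\Delta$ yields $\varepsilon\ge c\theta$, which proves \eqref{sep}.

\emph{Step 3: reduction to testing.} Put $\bar w_i=V_0\T x_i$. Since $V_0\T B=I_d$, under both laws $\|\bar w-w\|_n\le C\lambda^{-1/2}$ with probability tending to one. If this bound exceeds $c_2\theta/4$, then $\psi_n\lesssim\lambda^{-1/2}$ and Step 1 proves the theorem.

Otherwise $\lambda^{-1/2}\lesssim\theta$. Consider the event $\mathcal A=\{L(\check z,\bar w)<c_2\theta/2\}$, which depends only on the data. The loss is $1$-Lipschitz in its second argument. So, up to events of vanishing probability, $L(\check z,z)\ge c_2\theta/4$ holds on $\mathcal A^c$ under $\p_0$. By \eqref{sep}, it also holds on $\mathcal A$ under $\p_1$. Finally $\p_0(\mathcal A^c)+\p_1(\mathcal A)\ge3/4$, so one of these two probabilities is at least $3/8$. \hfill$\Box$

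\begin{thebibliography}{99}
\bibitem{bai} Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica} 71, 135--171.
\bibitem{baing} Bai, J. and Ng, S. (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. \emph{Econometrica} 74, 1133--1150.
\bibitem{bates} Bates, B., Plagborg-M{\o}ller, M., Stock, J. and Watson, M. (2013). Consistent factor estimation in dynamic factor models with structural instability. \emph{J. Econometrics} 177, 289--304.
\bibitem{br} Bickel, P. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.
\bibitem{cheung} Cheung, Y. L. (2024). Identification of time-varying factor models. \emph{J. Bus. Econom. Statist.} 42, 76--94.
\bibitem{eas} Edelman, A., Arias, T. and Smith, S. (1998). The geometry of algorithms with orthogonality constraints. \emph{SIAM J. Matrix Anal. Appl.} 20, 303--353.
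\bibitem{ingster} Ingster, Yu. and Suslina, I. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem{kato} Kato, T. (1950). On the adiabatic theorem of quantum mechanics. \emph{J. Phys. Soc. Japan} 5, 435--439.
\bibitem{koo} Koo, B., Wong, B. and Zhong, Z.-Y. (2024). Disentangling structural breaks in factor models for macroeconomic data. arXiv:2303.00178.
\bibitem{lam} Lam, C., Yao, Q. and Bathia, N. (2011). Estimation of latent factors for high-dimensional time series. \emph{Biometrika} 98, 901--918.
\bibitem{liu} Liu, X., Cai, Z. and Su, L. (2025). Time-varying factor-augmented forecasting models with variable selection. Working paper, University of Kansas.
\bibitem{lyons} Lyons, T. (1998). Differential equations driven by rough signals. \emph{Rev. Mat. Iberoamericana} 14, 215--310.
\bibitem{moricz} M\'oricz, F. (1976). Moment inequalities and the strong laws of large numbers. \emph{Z. Wahrsch. Verw. Gebiete} 35, 299--314.
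\bibitem{motta} Motta, G., Hafner, C. and von Sachs, R. (2011). Locally stationary factor models: identification and nonparametric estimation. \emph{Econometric Theory} 27, 1279--1319.
\bibitem{pelger} Pelger, M. and Xiong, R. (2022). State-varying factor models of large dimensions. \emph{J. Bus. Econom. Statist.} 40, 1315--1333.
\bibitem{richter} Richter, M. (1966). Invariance axioms and economic indexes. \emph{Econometrica} 34, 739--755.
\bibitem{rv} Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, no. 82.
\bibitem{suwang} Su, L. and Wang, X. (2017). On time-varying factor models: estimation and testing. \emph{J. Econometrics} 198, 84--101.
\bibitem{wedin} Wedin, P.-\AA. (1972). Perturbation bounds in connection with singular value decomposition. \emph{BIT} 12, 99--111.
\bibitem{wz} Wilczek, F. and Zee, A. (1984). Appearance of gauge structure in simple dynamical systems. \emph{Phys. Rev. Lett.} 52, 2111--2114.
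\bibitem{wuzhou} Wu, W. and Zhou, Z. (2020). Adaptive estimation for locally stationary factor models and a test for static factor loadings. arXiv:2012.14708.
\bibitem{young} Young, L. C. (1936). An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.} 67, 251--282.
\end{thebibliography}
\end{document}
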